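# Dimension-free approximation of error bound constants for TCP with symmetric strong P-tensors

Claude

*Autonomous unpublished manuscript*

**Abstract:** A global error bound for a tensor complementarity problem (TCP) can be evaluated only if its structural constant can. We study this question for symmetric strong P-tensors of fixed even order $m\ge4$, which are the tensors of positive definite convex forms. The constant is governed by the minimum of the form on the unit sphere. We identify a number $\Lambda_m$, independent of the dimension, and approximate this minimum within any factor larger than $\Lambda_m$ in deterministic polynomial time. Under the planted clique hypothesis, no polynomial-time algorithm achieves a factor smaller than $\Lambda_m$. For $m=4$ the threshold is $9$. It is then also the threshold for the best Hölder constant of the solution map, taken over all lower bounds on the variables. The algorithm also achieves a dimension-free factor for nonsymmetric strictly monotone tensors.

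**Keywords:** global error bound; tensor complementarity problem; strong P-tensor; convex form; approximation threshold

**Mathematics Subject Classification:** 90C33, 90C23, 68Q17

## 1. Introduction

Given a real tensor $\mathcal H$ of order $m$ and dimension $n$ and a vector $b\in\mathbb R^n$, the tensor complementarity problem (TCP) of Song and Qi [1] asks for $u\in\mathbb R^n$ with

$$u\ge0,\qquad \mathcal Hu^{m-1}+b\ge0,\qquad u^\top(\mathcal Hu^{m-1}+b)=0. \tag{1}$$

It has exactly one solution when $\mathcal H$ is a strong P-tensor [2]. Allowing arbitrary lower bounds on the variables gives

$$(u+a)\wedge(\mathcal Hu^{m-1}+b)=0, \tag{2}$$

where $\wedge$ is the componentwise minimum. This is the vertical problem (VTCP) whose first tensor is the identity matrix, and (1) is the case $a=0$.

For linear complementarity problems with P-matrices, the classical global error bounds are due to Mathias and Pang [3] and to Chen and Xiang [4]. Tensor versions were studied in [5, 6]. Shen, He and Liu [7] sought bounds that can be evaluated from a trial vector alone. Their bounds for strong P-tensors and strong VP-tensors contain constants $C_1$ and $C_2$ defined by nonconvex minimization. They left open how to approximate these constants, or surrogates for them, in high dimension.

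We first show that a surrogate is necessary. For even $m\ge4$ and $n\ge 2$, the constant $C_1$ is always zero, and already for $m=4$ it is NP-hard to decide whether $C_2$ is zero. For strictly monotone tensors, which include all symmetric strong P-tensors, an elementary argument gives an error bound in terms of

$$\lambda(\mathcal H)=\min_{\|x\|_2=1}x^\top\mathcal Hx^{m-1}.$$

The real question is whether this number can be computed.

For general quartic forms, even the sign of $\lambda$ is NP-hard to decide [8]. For convex forms, oracle algorithms for radii of convex bodies [9] give a factor $O((n/\log n)^{m/2})$. For sums of $m$th powers of linear forms, Deshpande, Tulsiani and Vishnoi [10] obtained the factor $(m-1)!!$, which is NP-hard to improve [11]. Bhattiprolu, Lee and Naor [12] obtained constant factors for norms with bounded type 2 constant, given a separation oracle for an associated covariance body. To our knowledge, no dimension-free factor was known for all convex forms.

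Our main result, Theorems 4.1 and 4.2, determines the approximation threshold for symmetric strong P-tensors of every even order $m\ge4$. Every factor above $\Lambda_m$ is attainable in polynomial time. Under the planted clique hypothesis, no factor below $\Lambda_m$ is attainable. Here $\Lambda_m$ is given by an extremal problem for binary forms, and $\Lambda_4=9$.

We add two results for $m=4$. For symmetric strong P-tensors, the best error bound for (2) at a given point and residual size can be computed within an absolute factor. When monotonicity has a sum-of-squares certificate, a semidefinite program improves the factor $9$ to $3$.

The proofs use several earlier ideas. Coefficient inequalities for convex forms, including the symmetric quartic case of Lemma 2.4, go back to Reznick [13] and were developed by El Khadir [14]. The scaling step adapts the determinant-doubling method of Awerbuch and Kleinberg [15]. The hardness proof uses the parity tensor of Frieze and Kannan [16], and the convexity of small perturbations of $\|x\|_2^m$, as in Blekherman [17].

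Section 2 contains the auxiliary results. Section 3 derives the error bound, Section 4 treats the computation of its constant, and Section 5 concludes.

## 2. Preliminaries

Throughout, $m\ge4$ is a fixed even integer, $n\ge2$, and $\|\cdot\|$ is the Euclidean norm on vectors. We write

$$F(x)=\mathcal Hx^{m-1},\qquad f(x)=x^\top F(x),\qquad \lambda=\lambda(\mathcal H).$$

If $\mathcal H$ is symmetric, then $F=\nabla f/m$. Algorithms receive rational data, and time is measured in bit operations. To *approximate* a positive quantity $c$ *within a factor* $\alpha$ is to return a number in $[c,\alpha c]$.

The norm of a tensor is the maximum of its multilinear form over unit vectors. By Banach's theorem [18], the norm of a symmetric tensor equals the maximum modulus of its form on the unit sphere. Thus, if a form of degree $m$ has modulus at most $M$ on the sphere, its $j$th derivative has norm at most $m(m-1)\cdots(m-j+1)M$ there.

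### 2.1. Definitions and auxiliary results for monotone tensors

**Definition 2.1.** The tensor $\mathcal H$ is a *strong P-tensor* [2] if $\max_i(u-v)_i(F(u)-F(v))_i>0$ for all $u\ne v$ in $\mathbb R^n$. It is *monotone* if $(u-v)^\top(F(u)-F(v))\ge0$ for all $u,v\in\mathbb R^n$, and *strictly monotone* if this inequality is strict for $u\ne v$.

Monotonicity is equivalent to $y^\top F'(x)y\ge0$ for all $x,y$, and it implies $f\ge0$. For any matrix $W$ with $n$ rows, the map $z\mapsto W^\top F(Wz)$ inherits monotonicity and symmetry, and its form is $f(Wz)$. A strictly monotone tensor is a strong P-tensor with $\lambda>0$. Put

$$\theta_m=\binom{m-2}{m/2-1}^{-2}.$$

**Lemma 2.1.** *Let $\mathcal H$ be monotone and let $g$ be a standard Gaussian vector. For all $x,h$ and all unit vectors $y$,*

$$h^\top(F(x+h)-F(x))\ge\theta_mf(h),\qquad \mathbb E\,y^\top F'(g)y\ge f(y).$$

*Proof.* Let $d=m/2-1$. The polynomial $p(t)=h^\top F'(x+th)h$ is nonnegative, has degree at most $2d$, and has $t^{2d}$-coefficient $(m-1)f(h)$. If $f(h)>0$, then $p=(m-1)f(h)|\pi|^2$ on $\mathbb R$ for a monic complex polynomial $\pi$ of degree $d$. In all cases, therefore, $p\ge(m-1)f(h)q^2$ for a monic real polynomial $q$ of degree $d$.

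The extremal properties of the monic Legendre and Hermite polynomials give

$$\int_0^1q^2\,dt\ge\frac{\theta_m}{m-1},\qquad \mathbb E\,q(\xi)^2\ge d!$$

for a standard normal variable $\xi$. The first estimate proves the first inequality. For the second, write $g=x+\xi y$ with $x\perp y$ and condition on $x$. ∎

**Lemma 2.2.** *For symmetric $\mathcal H$, the following are equivalent: $\mathcal H$ is a strong P-tensor; $f$ is convex and $\lambda>0$; $\mathcal H$ is strictly monotone.*

*Proof.* Let $\mathcal H$ be a strong P-tensor. If $F'(x)y=-\sigma y$ with $\sigma>0$ and $y\neq0$, then $y_i(F(x+ty)-F(x))_i\le0$ for every $i$ and all small $t>0$, which is impossible. So $f$ is convex. A zero $y$ of $f$ minimizes $f$, so $F(y)=0=F(0)$ and $y=0$. Hence $\lambda>0$. Lemma 2.1 gives the next implication, and the last was noted above. ∎

**Lemma 2.3.** *For $n=2$, the monotone maps $F$ with $f(e_1)\le1$ and $f(e_2)\le1$ form a compact set.*

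*Proof.* The set is closed. If it were unbounded, normalizing and passing to a limit would give a monotone $F\ne0$ with $f(e_1)=f(e_2)=0$. Write

$$F=\sum_{j=0}^mF^{(j)},\qquad F^{(j)}(s,t)=(p_js^{j-1}t^{m-j},\ q_js^jt^{m-j-1}), \tag{3}$$

where $p_0=q_m=0$. Since $p_m=f(e_1)=0$ and $q_0=f(e_2)=0$, the largest $j$ with $F^{(j)}\ne0$ lies between $1$ and $m-1$.

For $D=\operatorname{diag}(\tau,1)$ we have $DF(Dz)=\sum_i\tau^iF^{(i)}(z)$. Dividing by $\tau^j$ and letting $\tau\to\infty$ shows that $F^{(j)}$ is monotone. With $l=m-j$, $p=p_j$ and $q=q_j$, its Jacobian at $(1,1)$ is

$$\begin{pmatrix}(j-1)p&lp\\ jq&(l-1)q\end{pmatrix}. \tag{4}$$

If $j$ is odd, taking $\tau=-1$ shows that $-F^{(j)}$ is monotone too. Then $(j-1)p=(l-1)q=lp+jq=0$, so $p=q=0$ because $m\ge4$.

If $j$ is even, then $j,l\ge2$, so $p,q\ge0$ and

$$4jl\,pq\le(lp+jq)^2\le4(j-1)(l-1)pq.$$

Again $p=q=0$, a contradiction. ∎

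**Definition 2.2.** Let $\Gamma_m^*$ be the maximum of $\frac1m\partial_t^2f(1,0)$ over all monotone tensors with $n=2$ and $f(e_1)=f(e_2)=1$. Let $\Gamma_m$ be the same maximum over symmetric monotone tensors, that is, over convex binary forms. Set

$$\Lambda_m=\Gamma_m^{m/2},\qquad \Lambda_m^*=(\Gamma_m^*)^{m/2}.$$

**Lemma 2.4.** *There is $K\ge1$, depending only on $m$, such that every strictly monotone tensor satisfies*

$$f(x+y)\le K\max\{f(x),f(y)\}, \tag{5}$$

$$y^\top F'(x)y\le Kf(x)^{1-2/m}f(y)^{2/m}, \tag{6}$$

$$y^\top\nabla^2f(x)y\le m\Gamma f(x)^{1-2/m}f(y)^{2/m}. \tag{7}$$

*Here $\Gamma=\Gamma_m^*$ in general, and $\Gamma=\Gamma_m$ for symmetric tensors. Moreover,*

$$m-1\le\Gamma_m\le \mathrm e\,(m-1)^2,\qquad \Gamma_4=\Gamma_4^*=3.$$

*Proof.* Apply Lemma 2.3 and Definition 2.2 to $W^\top F(W\cdot)$ with $W=(x,y)$. For (5), first scale $x,y$ by a common factor so that $\max\{f(x),f(y)\}=1$. For (6) and (7), scale them separately so that $f(x)=f(y)=1$.

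The form $(s+t)^m$ gives $\Gamma_m\ge m-1$. For the upper bound, let $f$ be a normalized convex binary form and put $\psi(t)=f(1,t)$. Since $f^{1/m}$ is a seminorm, $|\psi'(t)|\le m(1+|t|)^{m-1}\le \mathrm em$ for $|t|\le1/(m-1)$. Bernstein's inequality for $\psi'$ at the midpoint of this interval gives $\psi''(0)\le \mathrm em(m-1)^2$.

For $m=4$, every tensor satisfies

$$(x-y)^\top F'(x+y)(x-y)+(x+y)^\top F'(x-y)(x+y)=6f(x)+6f(y)-y^\top\nabla^2f(x)y. \tag{8}$$

It suffices to check this for $n=2$, $x=e_1$, $y=e_2$. The odd components in (3) cancel, and by (4) both sides equal $6p_4+6q_0-2(p_2+q_2)$. For a monotone tensor the left side is nonnegative, so $\Gamma_4^*\le3$. ∎

### 2.2. Definitions and auxiliary results for random graphs

Let $k=\lfloor n^{2/5}\rfloor$. In the *null model*, $G$ is a uniformly random graph on $n$ vertices. In the *planted model*, one also chooses a uniformly random set $S$ of $k$ vertices and inserts all edges within $S$.

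**Planted clique hypothesis.** No randomized polynomial-time algorithm distinguishes the two models with error probability tending to zero.

This is a standard assumption. Known polynomial-time methods need $k$ of order $\sqrt n$ [19].

Put $\sigma_{ij}=1$ for edges, $\sigma_{ij}=-1$ for non-edges, and $\sigma_{ii}=0$. The *parity tensor* $\mathcal T$ has entries $\sigma_{ij}\sigma_{jl}\sigma_{li}$.

**Lemma 2.5.** [16, 20] *In the null model, $\|\mathcal T\|\le\sqrt n\,(\log n)^{O(1)}$ with probability tending to one.*

**Lemma 2.6.** *Put $w=0$ in the null model and $w=k^{-1/2}\mathbf 1_S$ in the planted model. In both models, $\|k^{-3/2}\mathcal T-w^{\otimes3}\|\to0$ in probability.*

*Proof.* Lemma 2.5 covers the null model. In the planted model, split $\mathcal T$ into eight blocks according to which indices lie in $S$.

The four blocks with at most one index in $S$ are unchanged by planting, so their norms are $o(k^{3/2})$ by Lemma 2.5. The block on $S^3$ differs from the all-ones tensor in at most $3k^2$ entries, hence by at most $\sqrt3\,k$ in norm.

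Each of the other three blocks has trilinear form

$$\sum_{l\notin S}z_l\big[(a_l^\top x)(a_l^\top y)-x^\top y\big],$$

where the vectors $a_l=(\sigma_{il})_{i\in S}$ are independent and uniform in $\{\pm1\}^k$. Its norm is at most $M^{1/2}+\sqrt n$, where $M=\max_{\|x\|=1}\sum_l(a_l^\top x)^4$.

Fix a unit vector $x$, and put $\xi_l=a_l^\top x$ and $Y_l=\xi_l^4/(8k)$. Then $Y_l\le\xi_l^2/8$. The even moments of $\xi_l$ are at most those of a standard normal variable, so

$$\mathbb E\,\mathrm e^{Y_l}\le1+\frac1{8k}\mathbb E\big[\xi_l^4\mathrm e^{\xi_l^2/8}\big]\le1+\frac ck$$

for an absolute constant $c$. By Markov's inequality, $\sum_l\xi_l^4\le8cn+16k^2$ except with probability at most $\mathrm e^{-2k}$.

Take a union bound over a $1/2$-net of the sphere with at most $5^k$ points. Since $(\sum_l\xi_l^4)^{1/4}$ is a seminorm in $x$, we obtain $M\le16(8cn+16k^2)=O(n)$ with probability tending to one. These three blocks therefore have norm $O(\sqrt n)=o(k^{3/2})$. ∎

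## 3. Global error bounds for TCP and VTCP

Write $u^{m-1}$ for the tensor power of $u$, and let $\|\cdot\|_\infty$ denote the largest modulus of an entry. By homogeneity, the constants of [7], the second taken for a pair of equal tensors, are

$$C_1(\mathcal H)=\inf_{u\ne v}\frac{\max_i(u_i^{m-1}-v_i^{m-1})(F(u)-F(v))_i}{\|u^{m-1}-v^{m-1}\|_\infty^2},\qquad C_2(\{\mathcal H,\mathcal H\})=\inf_{u\ne v}\frac{\|F(u)-F(v)\|_\infty^2}{\|u^{m-1}-v^{m-1}\|_\infty^2}.$$

The pair $\{\mathcal H,\mathcal H\}$ is a strong VP-tensor in the sense of [7] exactly when $F$ is injective. Both constants are asserted there to be positive, but the infima need not be attained.

**Theorem 3.1.** *(a) Every strong P-tensor with even $m\ge4$ and $n\ge2$ has $C_1(\mathcal H)=0$.*

*(b) It is NP-hard to decide whether $C_2(\{\mathcal H,\mathcal H\})=0$, even for symmetric strong P-tensors of order four.*

*Proof.* (a) The quotient is positive. For $u=e_1+\varepsilon e_2$ and $v=e_1$, its numerator is $O(\varepsilon^m)$ and its denominator is $\varepsilon^2$.

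(b) Let positive integers $c_1,\dots,c_n$ be an instance of PARTITION, and put $L=3+\sum_ic_i$. Subtract from each of the $2n$ distinct numbers $L^i$, $L^i+c_i$ their mean. Comparing digits in base $L$ shows that some $n$ of the resulting numbers sum to zero exactly when the instance is solvable. The other $n$ then sum to zero too, so we may discard one number. Call the rest $t_1,\dots,t_{2n-1}$, and set

$$a_j=(1,t_j,\dots,t_j^{n-2},t_j^n)^\top,\qquad \mathcal H=\sum_ja_j^{\otimes4}.$$

The determinant of any $n$ of these vectors is a nonzero Vandermonde determinant times the sum of their $t_j$. These sums cannot all vanish, so the $a_j$ span $\mathbb R^n$. By Lemma 2.2, $\mathcal H$ is a strong P-tensor.

Now $y^\top F'(x)y=3\sum_j(a_j^\top x)^2(a_j^\top y)^2$. This vanishes for some nonzero $x,y$ exactly when $n$ of the $a_j$ are dependent, that is, when the instance is solvable. In that case $F'(x)y=0$, and $u=x+\varepsilon y$, $v=x$ give $C_2=0$. Otherwise $F'(x)\succeq c\|x\|^2I$ for some $c>0$. Integration along a segment then gives

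$$\|F(u)-F(v)\|\ge\tfrac c6(\|u\|^2+\|v\|^2)\|u-v\|,$$

so $C_2>0$. ∎

We now replace these constants by $\lambda$. For strictly monotone $\mathcal H$, Lemma 2.1 shows that $F$ is coercive. Hence (2) has a unique solution $u(a,b)$ [21]. Let $\beta(\mathcal H)$ be the least constant such that

$$\|u(a,b)-u(a,b')\|^{m-1}\le\beta(\mathcal H)\|b-b'\|\qquad\text{for all }a,b,b'.$$

For a trial vector $u$, define the residuals

$$v=(u+a)\wedge(F(u)+b),\qquad r=F(u-v)-F(u)+v.$$

**Theorem 3.2.** *Let $\mathcal H$ be strictly monotone and let $u_*$ solve (2). Then, for every $u\in\mathbb R^n$,*

$$\|u-u_*\|\le\|v\|+\big(\beta(\mathcal H)\|r\|\big)^{1/(m-1)},\qquad \beta(\mathcal H)\le\frac1{\theta_m\lambda}. \tag{9}$$

*If $\mathcal H$ is also symmetric, then $\beta(\mathcal H)\ge2^{m-2}/\lambda$. In particular, $\beta(\mathcal H)=4/\lambda$ for symmetric strong P-tensors of order four.*

*Proof.* Let $x=u(a,b')$ and $x+h=u(a,b)$. Complementarity gives $h^\top(F(x+h)+b-F(x)-b')\le0$, so

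$$h^\top(F(x+h)-F(x))\le\|b-b'\|\,\|h\|. \tag{10}$$

Lemma 2.1 now gives the upper bound on $\beta$.

The vectors $u+a-v$ and $F(u)+b-v$ are nonnegative and complementary. Hence $u-v=u(a,b-r)$, which proves the error bound.

If $\mathcal H$ is symmetric, a minimizer $y$ of $f$ on the unit sphere satisfies $F(y)=\lambda y$. When all entries of $a$ are large, the data $b=\mp\lambda y$ have the solutions $\pm y$. Thus $2^{m-1}\le2\lambda\beta(\mathcal H)$. ∎

**Remark 3.1.** The bound (9) applies to the TCP by taking $a=0$. The optimality of $\beta$ refers to the whole family (2), since a smaller constant may suffice for $a=0$ alone.

## 4. Computation of the error bound constant

**Case 1: $\mathcal H$ is strictly monotone.** Inequality (7) forces every second-order critical point of $f$ on the sphere to be nearly optimal. We find an approximate such point in polynomial time, however badly $f$ is conditioned.

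**Theorem 4.1.** *Fix an even $m\ge4$ and $\alpha>\Lambda_m$. A deterministic polynomial-time algorithm, given a symmetric strong P-tensor of order $m$, finds $x\ne0$ with*

$$\lambda\le f(x)/\|x\|^m\le\alpha\lambda.$$

*For $\alpha>\Lambda_m^*$, the same holds for all strictly monotone tensors. For $m=4$, both statements hold for every $\alpha>9$.*

*Proof.* Let $\Gamma$ be the constant in (7) for the class considered. Fix $\delta\in(0,1)$ with $(\Gamma/(1-\delta))^{m/2}\le\alpha$. Below, $P_0,P_1,\dots$ denote positive quantities bounded by polynomials in $n$ and independent of the tensor.

*Step 1: Scaling.* For a nonsingular rational matrix $V$, put $F_V=V^\top F(V\cdot)$ and $f_V=f(V\cdot)$. Let $A_V$ be the symmetric part of $\mathbb E F_V'(g)$. This rational matrix is computed exactly from Gaussian moments.

Multiply $\mathcal H$ by a positive rational so that $f(e_i)\le1$ for all $i$, and start with $V=I$. We maintain $f_V(e_i)\le1$ for all $i$. Applying (5) along a balanced binary tree gives

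$$f_V(z)\le K^{\lceil\log_2n\rceil}\|z\|_\infty^m. \tag{11}$$

By Lemma 2.1, (6) and (11), every unit vector $y$ satisfies

$$f_V(y)\le y^\top A_Vy\le P_0f_V(y)^{2/m}. \tag{12}$$

In particular, $A_I$ is a positive definite rational matrix of polynomial bit size. Its least eigenvalue is therefore at least $2^{-N}$, with $N$ polynomial in the input size. By (12), $\log(1/\lambda)$ is also polynomially bounded.

If $A_V\succeq(4n)^{-m}I$, end Step 1. Otherwise symmetric Gaussian elimination finds a rational $y$ with $y^\top A_Vy<(4n)^{-m}\|y\|^2$. Scale it so that $|y_i|=\|y\|_\infty=2$ for some $i$. Then (12) gives $f_V(y)\le2^{-m}$.

By (11), the gradient of $f_V$ is polynomially bounded on $[-2,2]^n$. We can thus round $y$ to $O(\log n)$ binary digits while keeping $|y_i|=2$ and $f_V(y)\le1$. Replace column $i$ of $V$ by $Vy$, and repeat.

Each replacement doubles $|\det V|$ and adds $O(\log n)$ bits to the entries. All columns have norm at most $\lambda^{-1/m}$, so there are at most $(n/m)\log_2(1/\lambda)$ replacements. At the end, (11) and (12) give

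$$P_1^{-1}\|z\|^m\le f_V(z)\le P_1\|z\|^m. \tag{13}$$

*Step 2: Descent.* Put

$$B=\frac{V^\top V}{\operatorname{tr}(V^\top V)},\qquad R(z)=\frac{f_V(z)}{(z^\top Bz)^{m/2}}.$$

Then $R(z)$ is a fixed multiple of $f(Vz)/\|Vz\|^m$, and $R\ge P_1^{-1}$. Start at a vector $e_i$ with $B_{ii}\ge1/n$. The iterates will stay in

$$Z=\{z:\ \tfrac12\le\|z\|\le2,\ R(z)\le P_1n^{m/2}\}.$$

By (13), the functions $f_V(z)$ and $z^\top Bz$ and their reciprocals are polynomially bounded on $Z$. So $y^\top By/z^\top Bz\ge P_2^{-1}$ for all $y,z\in Z$. Choose a rational $\tau\le\delta/P_2$ of inverse polynomial size, and test whether

$$\frac{\nabla^2f_V(z)}{mf_V(z)}-\frac B{z^\top Bz}\succeq-\tau I. \tag{14}$$

If the test fails, compute a violating direction $y$ with $\frac12\le\|y\|\le1$. For $0<t\le1$, Taylor's formula and Jensen's inequality give

$$\frac12\sum_\pm f_V(z\pm ty)\le f_V(z)\Big(1+\frac{t^2}2\,\frac{y^\top\nabla^2f_V(z)y}{f_V(z)}+P_3t^4\Big),$$

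$$\frac12\sum_\pm\big((z\pm ty)^\top B(z\pm ty)\big)^{m/2}\ge(z^\top Bz)^{m/2}\Big(1+\frac{mt^2}2\,\frac{y^\top By}{z^\top Bz}\Big).$$

The first large bracket minus the second is at most $-m\tau t^2/8+P_3t^4$. Choose an inverse polynomial $t<1/4$ so small that $P_3t^2\le\tau/4$ and the second bracket is at most $2$. Then

$$\min_\pm R(z\pm ty)\le(1-\tau t^2/8)R(z).$$

Move to the better point, normalize it approximately, and round it. The gradient of $\log R$ is polynomially bounded within an inverse polynomial distance of $Z$. Hence $O(\log n)$ binary digits preserve half of this decrease. Since $P_1^{-1}\le R\le P_1n^{m/2}$, the test (14) succeeds after polynomially many moves.

*Step 3: The guarantee.* Let $z$ pass the test, and let $y$ be a unit minimizer of $R$. Then $y\in Z$. By the choice of $\tau$, (14) and (7),

$$(1-\delta)\frac{y^\top By}{z^\top Bz}\le\frac{y^\top\nabla^2f_V(z)y}{mf_V(z)}\le\Gamma\Big(\frac{f_V(y)}{f_V(z)}\Big)^{2/m}.$$

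Thus $R(z)\le\alpha R(y)$, and we return $x=Vz$. ∎

**Remark 4.1.** If $s=f(x)/\|x\|^m$ is the computed value, then $\alpha/(\theta_ms)$ may replace $\beta(\mathcal H)$ in (9). For symmetric tensors it exceeds $\beta(\mathcal H)$ by a factor of at most $\alpha2^{2-m}/\theta_m$. For $m=4$ this factor is $\alpha$.

**Example 4.1.** Let $f(z)=\|z\|^4-\frac89z_1^4$. With $s=\|(z_2,\dots,z_n)\|$,

$$f(z)=\tfrac12\big[(s+z_1/\sqrt3)^4+(s-z_1/\sqrt3)^4\big].$$

This expression is convex in $(s,z_1)$ and nondecreasing in $s\ge0$, so $f$ is convex. Here $\lambda=1/9$ and $\beta=36$. Yet $e_2$ is a second-order critical point on the sphere with $f(e_2)=1$.

The next proof hides the exceptional direction of such an example inside a random graph.

**Theorem 4.2.** *Assume the planted clique hypothesis. Fix an even $m\ge4$ and $1\le\alpha<\Lambda_m$. No randomized polynomial-time algorithm approximates $\lambda$ within a factor $\alpha$, with probability at least $2/3$, for all symmetric strong P-tensors of order $m$. For $m=4$, the same holds for $\beta(\mathcal H)$ and every $\alpha<9$.*

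*Proof.* Take a convex binary form attaining $\Gamma_m$. Average it over $t\mapsto-t$ and replace $t$ by $t/\sqrt{\Gamma_m}$. The result is a convex form $\phi$, even in each variable, with

$$\phi(1,0)=1,\qquad \partial_t^2\phi(1,0)=m,\qquad \phi(0,1)=1/\Lambda_m.$$

Expand $\phi=\sum_{j=0}^{m/2}c_jt^{2j}(s^2+t^2)^{m/2-j}$. The first two identities give $c_0=1$ and $c_1=0$. Define

$$\Phi_w(z)=\|z\|^m+\sum_{j=2}^{m/2}c_j(w^\top z)^{2j}\|z\|^{m-2j}.$$

For a unit vector $w$ we have $\Phi_w(z)=\phi(\|z-(w^\top z)w\|,w^\top z)$. This is convex, because $\phi$ is convex and nondecreasing in $s\ge0$. Also $\Phi_w(w)=1/\Lambda_m$, while $\Phi_0=\|z\|^m$.

Because $c_1=0$, we never need the quadratic $(w^\top z)^2$. All higher even powers can be approximated from the graph. Given its parity tensor $\mathcal T$, put

$$g_4(z)=k^{-3}\|\mathcal Tz^2\|^2,\qquad g_6(z)=k^{-3}(z^\top\mathcal Tz^2)^2,\qquad g_{2j}=g_4\,g_{2j-4}\quad(j\ge4).$$

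Let $w$ be as in Lemma 2.6. In both models, that lemma shows that $g_{2j}(z)-(w^\top z)^{2j}\to0$ in probability, uniformly on the unit sphere.

Fix $\eta\in(0,1)$ with $\alpha(1/\Lambda_m+2\eta)<1-\eta$. Fix rationals $c_j'$ with $\sum_{j\ge2}|c_j'-(1-\eta)c_j|\le\eta/(2m)$. The form

$$f_G(z)=\|z\|^m+\sum_{j=2}^{m/2}c_j'\,g_{2j}(z)\|z\|^{m-2j}$$

and its symmetric tensor can be computed from $G$ in polynomial time. With probability tending to one,

$$f_G=\eta\|z\|^m+(1-\eta)\Phi_w+E,\qquad \max_{\|z\|=1}|E(z)|\le\eta/m.$$

On the unit sphere, $\nabla^2\|z\|^m\succeq mI$, and Banach's theorem gives $\|\nabla^2E\|\le(m-1)\eta$. Hence $\nabla^2f_G\succeq\eta I$ there. So in both models the tensor of $f_G$ is a symmetric strong P-tensor.

On this event, $\lambda\ge1-\eta$ in the null model, whereas $\lambda\le f_G(w)\le1/\Lambda_m+2\eta$ in the planted model. An approximation within a factor $\alpha$ separates the two cases. Running the algorithm repeatedly, with its polynomial time limit, and taking the median makes the error probability tend to zero. This contradicts the hypothesis.

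For $m=4$, use $\beta=4/\lambda$ from Theorem 3.2. ∎

A single Hölder constant can be pessimistic at a particular point. Define

$$\omega(x,\rho)=\sup\{\|x-u(a,b)\|:\ x=u(a,b'),\ \|b-b'\|\le\rho\},$$

where $a,b,b'$ vary. This is the best error bound for (2) that uses only $\mathcal H$, the point $x$ and the backward error $\rho$. The proof of Theorem 3.2 gives $\|u-u_*\|\le\|v\|+\omega(u-v,\|r\|)$.

**Theorem 4.3.** *For symmetric strong P-tensors of order four, rational $x$ and rational $\rho>0$, the number $\omega(x,\rho)$ can be approximated within an absolute constant factor in deterministic polynomial time.*

*Proof.* Regard $\mathcal H$ as a four-linear form, and put $q(h)=\mathcal H(x,x,h,h)$ and $c(h)=\mathcal H(x,h,h,h)$. Convexity gives $q\ge0$ and $c^2\le fq$. Therefore

$$D(h)=h^\top(F(x+h)-F(x))=f(h)+3c(h)+3q(h),$$

$$E(h)=f(x+h)-f(x)-4h^\top F(x)=f(h)+4c(h)+6q(h)$$

both lie between $(f+q)/6$ and $7(f+q)$. For $t>0$, let

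$$\varphi(t)=\min_{\|y\|=1}\big[t^3f(y)+t^2q(y)^2/\rho\big].$$

The bracket is a positive definite convex quartic form, so Theorem 4.1 computes $\tilde\varphi(t)\in[\varphi(t),10\varphi(t)]$. Also $\varphi(st)\le s^2\varphi(t)$ for $0<s\le1$. Starting from $t=1$, polynomially many doublings or halvings thus find $t$ with

$$\tilde\varphi(t/2)\le420\rho<\tilde\varphi(t).$$

Let $h\ne0$ be a displacement allowed in the definition of $\omega$. By (10), $D(h)\le\rho\|h\|$, so $f(h),q(h)\le6\rho\|h\|$. Hence $\varphi(\|h\|)\le42\rho<\varphi(t)$, which proves $\omega\le t$.

Conversely, put $\varepsilon=1/588$ and $t_0=\varepsilon t/42$. Then $\varphi(t_0)\le\varepsilon^2\rho$, so some $h$ with $\|h\|=t_0$ has $f(h)+q(h)\le2\varepsilon\rho t_0$. Let $h'$ minimize $E$ on the sphere of radius $t_0$. Then

$$D(h')\le42E(h')\le42E(h)\le588\varepsilon\rho t_0=\rho t_0.$$

By the Lagrange condition, $F(x+h')-F(x)$ is parallel to $h'$, so its norm is at most $\rho$. Taking $a$ large, $b'=-F(x)$ and $b=-F(x+h')$ gives $\omega\ge t_0$. ∎

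**Case 2: $\mathcal H$ is SOS-monotone of order four.** Call $\mathcal H$ *SOS-monotone* if $y^\top F'(x)y$ is a sum of squares in $(x,y)$. This is a semidefinite feasibility condition. Put

$$\lambda_{\rm sos}=\max\{\gamma:\ f-\gamma\|x\|^4\text{ is a sum of squares}\},$$

which is the value of a semidefinite program of polynomial size. The next result extends the Gaussian rounding of [10] from sums of fourth powers to this class.

**Theorem 4.4.** *Every SOS-monotone tensor of order four satisfies $\lambda_{\rm sos}\le\lambda\le3\lambda_{\rm sos}$.*

*Proof.* The first inequality is clear. Suppose that $f-\frac\lambda3\|x\|^4$ is not a sum of squares. The cone of sums of squares is closed, so some linear functional $L$ on quartic forms is nonnegative on squares and satisfies $L(f)<\frac\lambda3L(\|x\|^4)$. If $L(\|x\|^4)$ were zero, the Cauchy–Schwarz inequality would give $L=0$. We may thus assume $L(\|x\|^4)=1$.

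Extend $L$ to polynomials of degree at most four. Set $L(1)=1$, set $L(p)=L(p\|x\|^2)$ for quadratic forms $p$, and set $L=0$ on forms of odd degree. The extension is nonnegative on squares. Hence $X=L(xx^\top)$ is positive semidefinite with trace one.

The functional $L\otimes L$ is nonnegative on squares of quadratics in $(x,y)$, since a Kronecker product of positive semidefinite matrices is positive semidefinite. Let $T$ be the symmetric tensor of $f$, and write $T(X,X)=\sum T_{ijkl}X_{ij}X_{kl}$. The left side of (8) is a sum of squares, so applying $L\otimes L$ gives $T(X,X)\le L(f)$.

For a centered Gaussian vector $g$ with covariance $X$, we obtain

$$\lambda\le\lambda\,\mathbb E\|g\|^4\le\mathbb Ef(g)=3T(X,X)\le3L(f)<\lambda,$$

a contradiction. ∎

**Remark 4.2.** Guruswami, Raghavendra, Saket and Wu [11] proved that $\min_{\|x\|=1}\sum_j(a_j^\top x)^4$ is NP-hard to approximate within any fixed factor below $3$. These tensors are SOS-monotone. Thus no polynomial-time algorithm improves the factor in Theorem 4.4 unless P = NP.

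## 5. Conclusions

For symmetric strong P-tensors of fixed even order, the constant in the error bound (9) can be approximated in polynomial time within a factor independent of the dimension. Table 1 collects the factors for $\lambda$.

**Table 1.** Approximation factors for $\lambda(\mathcal H)$.

| Tensor class | Attainable factor | Unattainable factors |
|---|---|---|
| Symmetric strong P, even $m\ge4$ | any $\alpha>\Lambda_m$ | $\alpha<\Lambda_m$, under planted clique |
| Strictly monotone, even $m\ge4$ | any $\alpha>\Lambda_m^*$ | $\alpha<\Lambda_m$, under planted clique |
| Either class, $m=4$ | any $\alpha>9$ | $\alpha<9$, under planted clique |
| SOS-monotone, $m=4$ | $3$, by a semidefinite program | $\alpha<3$, unless P = NP [11] |

The algorithm of Theorem 4.1 assumes strict monotonicity and does not verify it. Strong P-tensors that are not monotone are not covered. The lower bound in Theorem 4.2 rests on an average-case hypothesis, and we do not know whether factors between $3$ and $9$ are NP-hard for convex quartic forms.
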